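# The Price of Blindness in Compressive Spectrum Sensing: Sharp Worst-Case Sparsity Factors for Short and Long Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressive spectrum sensing (CSS) receiver usually knows neither the number of occupied bands nor the noise level. We determine what this costs in the worst case over measurement matrices. We study exact recovery of a support made of blocks of length $d$, in white Gaussian noise, with an arbitrary $m\times n$ matrix, where $m<n\le e^m$ and $m/d\to\infty$. Let $\Gamma_K^*$ be the least signal-to-noise ratio (SNR) of the weakest block at which a receiver that knows the noise variance and a sparsity bound $K$ can guarantee error probability $1/m$. For each $\varepsilon>0$ and large $m$, we construct one blind receiver that works for all block sparsities $k$, with polynomially small error probability, at SNR $(1+\varepsilon)\Gamma^*_{\lceil(\kappa^*+\varepsilon)k\rceil}$. Here $\kappa^*=(1+\sqrt2)/2$ if $d=O(\log m)$, and $\kappa^*=(1+\sqrt5)/2$ otherwise. Both constants are optimal: on some matrices, no constant increase of the SNR compensates for a smaller one, even if the noise variance is revealed. The second constant is attained by an explicit reduction to arbitrary informed algorithms. The first uses minimax tests that we do not compute.

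## 1. Introduction

Secondary users in a cognitive radio network must locate the occupied bands of a wide spectrum before they transmit. CSS does this from sub-Nyquist measurements, and it benefits from the fact that each primary user fills a block of adjacent frequencies. Most recovery algorithms are tuned with the number of occupied blocks or with the noise variance. A receiver rarely has either.

Several blind methods address this difficulty. Chen et al. [2] gave a blind stopping rule for orthogonal matching pursuit. Lu, Xu, Wang and Tian [1] gave one for block orthogonal least squares (BOLS) and analyzed it under a mutual incoherence condition. Residual ratio thresholding [3] operates several algorithms blindly, with guarantees under restricted isometry conditions at a somewhat higher SNR. The group square-root lasso [4] needs no noise variance, and optimal adaptive selectors are known for Gaussian matrices [5].

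For general matrices, penalized least squares is consistent under separation conditions with sufficiently large constants [6, 7]. These conditions do not compare a blind method with the best informed method for the given matrix. Moreover, adaptation cannot be taken for granted. For prediction with a fixed design, simultaneous adaptation to sparsity and variance can be impossible [8].

The simulations in [1] suggest more than the theory explains. Blind BOLS stays close to informed BOLS even on matrices with coherence near one. We therefore ask whether blind sensing can match informed sensing on *every* matrix. It cannot, but the loss can be described exactly. Under the assumptions in the abstract, our contributions are the following.

1. We convert any family of informed algorithms with uniform guarantees into one blind algorithm. At sparsity $k$ it needs essentially the SNR that the family needs at sparsity $\varphi k$, where $\varphi=(1+\sqrt5)/2\approx1.618$. Its error probability is $m^{-b}$ for a small $b>0$. No coherence, isometry or separation condition is assumed.

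2. For $d=O(\log m)$, we prove nonconstructively that $\varphi$ can be lowered to $\psi=(1+\sqrt2)/2\approx1.207$.

3. We prove matching converses, using matrices with orthonormal blocks. This determines the worst-case price of blindness for every block length with $m/d\to\infty$.

To our knowledge, neither constant was known. The proofs use several existing ideas. Adding noise before selection appears in selective inference [9]. Requiring agreement between runs appears in stability selection [10] and reproducible learning [11]. Selection by pairwise tests is due to Le Cam and Birgé [12, 13].

Section 2 gives the model and definitions. Section 3 develops the blind algorithm and its guarantees, Section 4 shows that the constants are optimal, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations and Assumptions

The Euclidean norm is $\|\cdot\|$, and logarithms are natural. The letters $c,C$ denote positive constants, absolute unless stated otherwise. We assume $16\le m<n\le e^m$. Algorithms may be randomized, with fresh randomness in each call.

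Besides standard Gaussian and chi-square tail bounds, we use three facts.

**Fact 1** (Nelson [14]). If $z,z'$ are standard Gaussian vectors, jointly Gaussian with cross-covariance $\varrho I$, then $\|\mathbb E[f(z')\mid z]\|_{L^s}\le\|f(z')\|_{L^2}$ for $s=1+\varrho^{-2}$.

**Fact 2** ([15, Ch. 2]). The two error probabilities of a test between laws at Kullback–Leibler divergence $\mathrm{KL}$ sum to at least $\max\{\frac12e^{-\mathrm{KL}},\,1-\sqrt{\mathrm{KL}/2}\}$.

**Fact 3** (Le Cam [12, Sec. 16.4]). Consider two families of densities on $\mathbb R^m$. Suppose $\int\sqrt{ff'}\le\beta$ for every finite mixture $f$ of the first and every finite mixture $f'$ of the second. Then some test has error probability at most $\beta$ under every member of either family.

### 2.2. Compressive Spectrum Sensing

The receiver observes
$$y=Dx+\sigma z,\qquad z\sim\mathcal N(0,I_m),\quad\sigma>0,$$
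where $D\in\mathbb R^{m\times n}$ is fixed and known. The spectrum $x$ consists of $N=n/d$ blocks $x[1],\dots,x[N]\in\mathbb R^d$. The goal is to recover the support $S(x)=\{i:x[i]\ne0\}$. We write
$$k=|S(x)|,\qquad x_{\min}=\min_{i\in S(x)}\|x[i]\|,\qquad \mathrm{SNR}_{\min}=x_{\min}^2/\sigma^2.$$
Every lower bound on $x_{\min}$ is regarded as satisfied when $x=0$.

For a set $T$ of blocks, $\Pi_T$ is the projection onto the orthogonal complement of the corresponding columns of $D$. Its rank is $m_T$.

### 2.3. Definitions

**Definition 1.** A sequence $\Gamma_1\le\Gamma_2\le\cdots$ in $(0,\infty]$ is an *informed profile* for $D$ if, whenever $\Gamma_K<\infty$, some algorithm $\mathcal A_K$ satisfies
$$\Pr\{\mathcal A_K(Dx+\sqrt v\,z,\;v)\ne S(x)\}\le1/m$$
for all $v>0$ and all $x$ with $|S(x)|\le K$ and $x_{\min}^2\ge\Gamma_Kv$. The infimum of $\Gamma_K$ over all informed profiles is $\Gamma_K^*$.

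Thus $\mathcal A_K$ is given the exact noise variance and an upper bound on the sparsity.

**Definition 2.** A *blind rule* maps $y$ to a support. It may be designed using $D$ and $d$, but it receives no information about $x$ or $\sigma$.

**Definition 3.** Fix block lengths $d=d(m)$. A factor $\kappa\ge1$ is *sufficient* if there are constants $F,b>0$ with the following property. For all large $m$ and every $D$, some blind rule has error probability at most $m^{-b}$ at every $(x,\sigma)$ with
$$\mathrm{SNR}_{\min}\ge F\,\Gamma^*_{\lceil\kappa k\rceil}.$$
The *price of blindness* $\kappa^*$ is the infimum of the sufficient factors.

## 3. Recovery Analysis and Blind Algorithm for Arbitrary Matrices

Throughout this section we fix $D$, an informed profile and its algorithms. We first reduce blind recovery to testing between two given supports, and then construct the tests.

### 3.1. Consequences of Informed Recovery

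The first lemma takes the place of an incoherence assumption.

**Lemma 1.** *Let $\Gamma_K<\infty$. Let $G\neq\emptyset$ and $J$ be disjoint sets of blocks with $|J|+\lceil|G|/2\rceil\le K$. Every $h$ with $S(h)\subseteq G\cup J$ satisfies*
$$\|Dh\|^2\ge\frac{\log m}{\Gamma_K}\,\min_{i\in G}\|h[i]\|^2. \tag{1}$$
*In particular, $2Kd\le m$ and $\Gamma_K^*>0$.*

*Proof.* We may assume that the minimum is positive and, after scaling, equal to $\Gamma_K$. Split $G$ into $G_1,G_2$ of sizes at most $\lceil|G|/2\rceil$. Let subscripts denote restriction, and take $g$ supported on $J$ with sufficiently large blocks. Then
$$x=g-h_{G_1},\qquad x'=g+h_J+h_{G_2}$$
have different supports, and both meet Definition 1 with $v=1$. Since $x'-x=h$, Fact 2 gives $2/m\ge\frac12e^{-\|Dh\|^2/2}$. This implies (1) because $m\ge16$.

If $2Kd>m$, then $n>m$ yields a nonzero kernel vector with at most $2K$ active blocks, contradicting (1). Applying (1) to one block shows $\Gamma_K^*>0$. ∎

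The next lemma shows that every algorithm tolerates a small error in the variance.

**Lemma 2.** *Let $|\log(v/v')|\le2\eta\le1/5$. For every $\mu\in\mathbb R^m$ and $g:\mathbb R^m\to[0,1]$,*
$$\mathbb E\,g(\mu+\sqrt v z)\le e^{2m\eta^2}\big(\mathbb E\,g(\mu+\sqrt{v'}z)\big)^{1/2}.$$

*Proof.* The likelihood ratio has second moment $(1-(v/v'-1)^2)^{-m/2}\le e^{4m\eta^2}$. Apply the Cauchy–Schwarz inequality and $g^2\le g$. ∎

### 3.2. Agreement of Two Noisy Runs

Let $\mathcal A$ be any algorithm that returns a support. For $\alpha>0$ and independent $w_1,w_2\sim\mathcal N(0,I_m)$, put
$$y_j=y+\sqrt\alpha\,\sigma w_j,\qquad T_j=\mathcal A(y_j),\qquad j=1,2.$$

**Lemma 3.** *For each support $T$, let $b_T:\mathbb R^m\to[0,1]$ satisfy $\mathbb E\,b_T(y)\le\beta$. Then*
$$\mathbb E\big[\mathbf 1\{T_1=T_2\}\,b_{T_1}(y)\big]\le\beta^{\alpha/(2+\alpha)}.$$

*Proof.* Let $f_T(y')=\Pr\{\mathcal A(y')=T\}$ and $g_T(y)=\mathbb E[f_T(y_1)\mid y]$. The runs are independent given $y$, so the left side equals $\sum_T\mathbb E[b_Tg_T^2]$.

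After standardization, $y$ and $y_1$ have squared correlation $1/(1+\alpha)$. Hölder's inequality and Fact 1 give
$$\mathbb E[b_Tg_T^2]\le\beta^{\alpha/(2+\alpha)}\|g_T\|_{L^{2+\alpha}}^2\le\beta^{\alpha/(2+\alpha)}\,\mathbb E f_T(y_1)^2.$$
Finally, $\sum_Tf_T^2\le\sum_Tf_T=1$. ∎

**Remark 1.** The number of supports does not enter the bound. A support returned by both runs can therefore be tested almost as if it had been fixed in advance.

Lemma 3 is weak when $\alpha$ is tiny. The following lemma covers that case.

**Lemma 4.** *Let $0<\varepsilon\le1/4$, $0<v\le e^{-8}\sigma^2$ and $\alpha=\varepsilon v/\sigma^2$. Then*
$$\Pr\{T_1=T_2,\ m_{T_1}\ge m/2,\ \|\Pi_{T_1}y\|^2\le m_{T_1}v\}\le Ce^{-c\varepsilon m}.$$

*Proof.* See Appendix A. ∎

### 3.3. The Blind Algorithm

Fix $\varepsilon\in(0,1/4]$ and $\kappa\in[1,\varphi]$. Let $\bar k$ be the least integer power of $1+\varepsilon$ that is at least $\max(k,1)$, and set
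$$K(k)=\lceil(\kappa+\varepsilon)\bar k\rceil.$$
This function is nondecreasing, and for $k\ge1$,
$$(\kappa+\varepsilon)k\le K(k)\le\lceil(\kappa+3\varepsilon)k\rceil. \tag{2}$$
We assume $\Gamma_{K(1)}<\infty$. Otherwise only $x=0$ meets the hypotheses below, and the output $\emptyset$ suffices.

A *level* is a value $K(k)$ with $\Gamma_{K(k)}<\infty$. A support $T$ is *eligible* if $K(|T|)$ is a level. By Lemma 1 there are $L\le C\varepsilon^{-1}\log m$ levels, and every eligible $T$ has $|T|d\le m/2$ and $m_T\ge m/2$.

**Definition 4.** Let $a\in(0,1]$. A *duel of exponent $a$* between distinct eligible supports $P,Q$ is a test that receives $(y,v)$ and names one of them as the winner. When $\sigma^2=v$, it must name $S(x)$ with probability at least $1-m^{-a}$ for every $x$ with
$$S(x)\in\{P,Q\},\qquad x_{\min}^2\ge\Gamma_{K(|S(x)|)}\,v.$$

**Algorithm 1 (Blind sensing by agreement and duels).** Put $\eta=\sqrt{a\log m/(8m)}$ and $\mathcal V=\{e^{j\eta}:j\in\mathbb Z\}$.

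1. For each $v\in\mathcal V$ and each level $K$, run $\mathcal A_K(y+\sqrt{\varepsilon v}\,w,\,(1+\varepsilon)v)$ twice, with independent $w\sim\mathcal N(0,I_m)$. If both runs return the same eligible support, add it to the list $\mathcal C(v)$.
2. Call $v$ *accepted* if $\|\Pi_Ty\|^2\le m_Tv$ for some $T\in\mathcal C(v)$. Let $\hat v$ be the least accepted value.
3. Using $(y,\hat v)$, play one duel for each pair in $\mathcal C(\hat v)$. Return the support that wins all its duels.

If $\hat v$ or the winner does not exist, return $\emptyset$.

**Theorem 1.** *Suppose that every pair of distinct eligible supports has a duel of exponent $a$. For $m\ge m_0(a,\varepsilon)$, Algorithm 1 has error probability at most $m^{-ca\varepsilon}$ whenever*
$$\mathrm{SNR}_{\min}\ge(1+2\varepsilon)\,\Gamma_{K(k)}.$$

*Proof.* See Appendix B. ∎

**Remark 2.** The proof also applies if $v$ is confined to any range containing $[\sigma^2,2\sigma^2]$. When $\|Dx\|^2\le e^m\sigma^2$, the range $[e^{-2m}\|y\|^2,\|y\|^2]$ qualifies except with exponentially small probability. For fixed $a$ and $\varepsilon$, the algorithm then makes $O(m^2)$ informed calls and plays $O(\log^2m)$ duels.

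### 3.4. Blind Recovery Conditions

**Theorem 2.** *Let $d$ be arbitrary, $\kappa=\varphi$ and $m\ge m_0(\varepsilon)$. There are duels, each making one informed call, with which Algorithm 1 has error probability at most $m^{-c\varepsilon}$ whenever*
$$\mathrm{SNR}_{\min}\ge(1+2\varepsilon)\,\Gamma_{\lceil(\varphi+3\varepsilon)k\rceil}.$$

*Proof.* Let $P\ne Q$ be eligible, with sizes $p\le q$.

*Case $q\le\varphi p$.* Run $\mathcal A_{K(p)}(y,v)$, and let $P$ win exactly when the output is $P$. Since $q\le K(p)$ and $\Gamma_{K(q)}\ge\Gamma_{K(p)}$, Definition 1 applies under both hypotheses. The error probability is at most $1/m$.

*Case $q>\varphi p$.* Now
$$p+q\le(1+1/\varphi)q=\varphi q\le K(q).$$
We inject a strong artificial spectrum $g$ on $P$. The first entries of its blocks are independent and uniform on $[-R,R]$, where $R=m^2\sqrt{\Gamma_{K(q)}v}$. Its other entries are zero. For any $x$, with probability at least $1-1/m$, every block of $x+g$ indexed by $P$ has energy at least $\Gamma_{K(q)}v$.

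Run $\mathcal A_{K(q)}(y+Dg,v)$, and let $P$ win exactly when the output is $P$. On the event above, $x+g$ meets Definition 1 at level $K(q)$. Its support is $P$ under one hypothesis and $P\cup Q\ne P$ under the other. The error probability is at most $2/m$.

These duels have exponent $1/2$. Apply Theorem 1 and (2). ∎

**Remark 3.** The informed algorithms are arbitrary. For example, any uniform guarantee for BOLS with a noise-based stopping rule yields a blind guarantee, however coherent the matrix is. For $\varepsilon\le1/8$, the SNR loss at equal sparsity is at most $(1+2\varepsilon)\Gamma_{2k}/\Gamma_k$, which is close to one for slowly varying profiles and small $\varepsilon$.

Short blocks admit better duels.

**Theorem 3.** *Let $B\ge1$, $d\le B\log m$, $\kappa=\psi$ and $m\ge m_0(B,\varepsilon)$. There exist duels with which Algorithm 1 has error probability at most $m^{-c\varepsilon/B}$ whenever*
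$$\mathrm{SNR}_{\min}\ge(1+2\varepsilon)\,\Gamma_{\lceil(\psi+3\varepsilon)k\rceil}.$$

*Proof.* See Appendix C. ∎

**Remark 4.** With $r=q/p$, the two constants are
$$\varphi=\max_{r\ge1}\min\Big\{r,\ 1+\frac1r\Big\},\qquad\psi=\max_{r\ge1}\min\Big\{\frac{1+r}2,\ \frac12+\frac1r\Big\}.$$
The halves come from Lemma 1, which shares the strong blocks of a difference between two spectra. To turn that distance bound into a test, we use the fact that a short detectable block also reveals part of its direction. A long block can be detected from its energy alone. The same change of regime is known for group selection in the sequence model [16].

## 4. Optimality of the Recovery Conditions

**Theorem 4.** *Let $m\to\infty$ along a sequence with $m/d\to\infty$. Fix $\kappa\ge1$, and assume one of the following:*

*(a) $\kappa<\psi$;*

*(b) $\kappa<\varphi$ and $d/\log m\to\infty$.*

*Then there are matrices with orthonormal blocks and $m<n\le m+d$, and numbers $F_m\to\infty$, with the following property. Every rule, even if told that $\sigma=1$, has error probability at least $m^{-o(1)}$ at some $x\neq0$ with*
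$$\mathrm{SNR}_{\min}\ge F_m\,\Gamma^*_{\lceil\kappa k\rceil}.$$
*In case (a), and in case (b) when $d/\log^9m\to\infty$, this error probability is at least $1/2-o(1)$.*

*Proof.* See Appendix D. ∎

The upper and lower bounds combine into our main result.

**Corollary 1.** *If $m/d\to\infty$, the price of blindness is*
$$\kappa^*=\begin{cases}(1+\sqrt2)/2,&d=O(\log m),\\[2pt](1+\sqrt5)/2,&\text{otherwise.}\end{cases}$$
*For every $\kappa>\kappa^*$, any $F>1$ can be used in Definition 3.*

*Proof.* Apply Theorems 2 and 3 to the profile $(1+\varepsilon)\Gamma_K^*$ with small $\varepsilon$. Theorem 4(a) gives $\kappa^*\ge\psi$. If $d/\log m$ is unbounded, Theorem 4(b) applies along a subsequence and gives $\kappa^*\ge\varphi$. ∎

## 5. Conclusion

In white Gaussian noise, blind sensing asymptotically matches the SNR of informed sensing at an inflated sparsity bound. The optimal worst-case inflation is $(1+\sqrt2)/2$ for blocks of at most logarithmic length, and the golden ratio for longer blocks with $d=o(m)$. The constants are the same when the noise variance is revealed, so they are due entirely to the unknown sparsity.

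The results are asymptotic, and the blind error exponent is smaller than the informed one. The converses concern specially constructed matrices and do not assert a loss on typical ones. We leave open whether the short-block constant can be attained by an efficient reduction.

## Appendix A. Proof of Lemma 4

Let $e_T=\Pi_Ty_1/\|\Pi_Ty_1\|$, with $e_T=0$ if the denominator vanishes. We bound $\langle e_T,w_1\rangle$ in two ways.

First condition on $(y,T_2)$, which is independent of $w_1$. Suppose that $T=T_2$ has $m_T\ge m/2$ and that $r=\Pi_Ty$ has $\|r\|^2\le m_Tv$. Put $w=\Pi_Tw_1$. Except with probability $Ce^{-c\varepsilon m}$,
$$\tfrac34m_T\le\|w\|^2\le2m_T,\qquad\langle r,w\rangle\ge-\tfrac14\sqrt{\varepsilon v}\,m_T.$$
On this event,
$$\langle e_{T_2},w_1\rangle=\frac{\langle r,w\rangle+\sqrt{\varepsilon v}\|w\|^2}{\|r+\sqrt{\varepsilon v}\,w\|}\ge\frac{\sqrt{\varepsilon v}\,m_T/2}{2\sqrt{m_Tv}}\ge\frac{\sqrt{\varepsilon m}}6. \tag{3}$$

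Next let $z'=(y_1-Dx)/\sqrt{\sigma^2+\varepsilon v}$ and $\omega=\varepsilon v/(\sigma^2+\varepsilon v)\le\varepsilon e^{-8}$. Then $w_1=\sqrt\omega z'+\sqrt{1-\omega}\,w'$, where $w'$ is standard Gaussian and independent of $(y_1,T_1)$. Except with probability $Ce^{-c\varepsilon m}$, we have $\|z'\|\le2\sqrt m$ and $|\langle e_{T_1},w'\rangle|\le\sqrt{\varepsilon m}/10$. Hence
$$\langle e_{T_1},w_1\rangle\le\big(2e^{-4}+\tfrac1{10}\big)\sqrt{\varepsilon m}<\frac{\sqrt{\varepsilon m}}6. \tag{4}$$
Inequalities (3) and (4) are incompatible with $T_1=T_2$. ∎

## Appendix B. Proof of Theorem 1

The true support $S=S(x)$ is eligible. Let $\mathcal W=\mathcal V\cap(e^{-\eta}\sigma^2,e^{2\eta}\sigma^2)$. This set has at most three points, and it contains a point $v^*\ge e^\eta\sigma^2$. The proof has three steps.

**Step 1: the true support is listed and $v^*$ is accepted.** For $v\in\mathcal W$ and large $m$, we have $(1+\varepsilon)v\le(1+2\varepsilon)\sigma^2$. Thus $x$ meets Definition 1 at level $K(k)$ and variance $(1+\varepsilon)v$.

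The actual variance in each run is $\sigma^2+\varepsilon v$. By Lemma 2, each run at this level errs with probability at most $e^{2m\eta^2}m^{-1/2}\le m^{-a/4}$. Hence $S\in\mathcal C(v)$ for all $v\in\mathcal W$, except with probability $6m^{-a/4}$.

Also $\|\Pi_Sy\|^2/\sigma^2\sim\chi^2_{m_S}$, so
$$\Pr\{\|\Pi_Sy\|^2>m_Sv^*\}\le e^{-m\eta^2/8}=m^{-a/64}.$$

**Step 2: no value below $\mathcal W$ is accepted.** Write $v=e^{-t}\sigma^2$ with $t\ge\eta$. A noncentral chi-square variable stochastically dominates the central one. For each fixed eligible $T$, the Chernoff bound therefore gives
$$\Pr\{\|\Pi_Ty\|^2\le m_Tv\}\le\exp\big(-\tfrac m4(t-1+e^{-t})\big). \tag{5}$$
Put $t_1=8+2\log(N+1)$, and consider three ranges.

- For $\eta\le t\le8$, we have $t-1+e^{-t}\ge t^2/10$. Apply Lemma 3 with $\alpha=\varepsilon e^{-t}$, taking $b_T$ to be the indicator in (5) for eligible $T$ and zero otherwise. A given level causes acceptance with probability at most $e^{-c\varepsilon mt^2}$. The sum over levels and grid points is at most $L\sum_{j\ge1}e^{-c\varepsilon m\eta^2j^2}\le2Lm^{-c'a\varepsilon}$.
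- For $8<t\le t_1$, Lemma 4 gives a total of at most $CL(1+t_1/\eta)e^{-c\varepsilon m}$. This is exponentially small, because $N\le e^m$.
- For $t>t_1$, sum (5) over the at most $(N+1)^{m/2}$ eligible supports. Each grid point contributes at most $e^{-m(1+t-t_1)/4}$, and the total is at most $Ce^{-m/4}$.

Outside the exceptional events of Steps 1 and 2, $\hat v\in\mathcal W$ and $S\in\mathcal C(\hat v)$.

**Step 3: the true support wins.** Regard the randomness of all duels as drawn in advance, and fix $v\in\mathcal W$. For eligible $T\ne S$, let $b_T(y)$ be the conditional probability that $T$ beats $S$ with input $(y,v)$. Put $b_T=0$ for all other $T$. Definition 4 and Lemma 2 give $\mathbb E\,b_T(y)\le m^{-a/4}$.

Apply Lemma 3 with $\alpha=\varepsilon v/\sigma^2\ge\varepsilon/2$. A given level lists a support that beats $S$ with probability at most $m^{-a\varepsilon/20}$. The sum over levels and $v\in\mathcal W$ is at most $3Lm^{-a\varepsilon/20}$.

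Adding the bounds and using $L\le C\varepsilon^{-1}\log m$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Put $\gamma=1/(16\sqrt B)$. By Theorem 1 and (2), it suffices to find duels of exponent $a=\gamma^2/64$. By scaling, take $v=1$.

Let $P\ne Q$ be eligible, with sizes $p\le q$. Take finitely supported priors on the two classes of spectra in Definition 4. For $t\in[1,2]$, let $f_t$ and $f_t'$ be the resulting densities of $y=Dx+\sqrt t\,z$. Let $\bar x(y)$ and $\bar x'(y)$ be the posterior means, which are supported within $P$ and $Q$. We will bound
$$H(t)=\int\sqrt{f_tf_t'}.$$

**Step 1: most blocks of each posterior mean are large.** Fix $i\in P$ and write $\Gamma=\Gamma_{K(p)}$. Lemma 1, with $G=\{i\}$ and $J=P\setminus\{i\}$, gives $\|h[i]\|^2\le\Gamma\|Dh\|^2/\log m$ for every $h$ supported within $P$. So the least squares estimate on $P$ satisfies $\hat x[i]=x[i]+\xi$, where $\xi$ is centered Gaussian with covariance at most $(2\Gamma/\log m)I_d$.

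Condition on $x$, and put $s=\|x[i]\|/\sqrt\Gamma\ge1$. Except with probability $2m^{-s^2/16}$,
$$\langle\xi,x[i]\rangle\ge-\tfrac12\|x[i]\|^2,\qquad\|\xi\|\le\sqrt{\frac{2\Gamma}{\log m}}\big(\sqrt d+s\sqrt{\log m}\big)\le3\sqrt B\,\|x[i]\|.$$
On this event, the unit vector $e=\hat x[i]/\|\hat x[i]\|$ satisfies $\langle e,x[i]\rangle\ge2\gamma\sqrt\Gamma$. Consequently, for large $m$,
$$\mathbb E\Big[\big(2\gamma\sqrt\Gamma-\langle e,x[i]\rangle\big)_+\,\Big|\,x\Big]\le4s\sqrt\Gamma\,m^{-s^2/16}\le4\sqrt\Gamma\,m^{-1/16}.$$
Since $e$ is a function of $y$, we have $\|\bar x[i]\|\ge\mathbb E[\langle e,x[i]\rangle\mid y]$. Jensen's and Markov's inequalities give, under $f_t$,
$$\Pr\{\|\bar x[i]\|<\gamma\sqrt\Gamma\}\le4\gamma^{-1}m^{-1/16}. \tag{6}$$
The same holds under $f_t'$ for $\bar x'[i]$, $i\in Q$, with $\Gamma=\Gamma_{K(q)}$.

Call a block of $P\setminus Q$ or $Q\setminus P$ *weak* if the corresponding event in (6) occurs. Let $\mathcal B_t$ be the set of $y$ at which more than a fraction $\varepsilon/2$ of one of these two sets is weak. Markov's inequality and the Cauchy–Schwarz inequality give
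$$\int_{\mathcal B_t}\sqrt{f_tf_t'}\le\beta:=2\Big(\frac{8m^{-1/16}}{\gamma\varepsilon}\Big)^{1/2}. \tag{7}$$

**Step 2: the posterior means are separated.** Let $y\notin\mathcal B_t$, $h=\bar x'-\bar x$ and $U=P\cup Q$. We apply Lemma 1 with $J=U\setminus G$, for which $|J|+\lceil|G|/2\rceil=\lceil|U|-|G|/2\rceil$.

If $q\le\sqrt2p$, let $G$ consist of the blocks of $P\triangle Q$ that are not weak. Then
$$|U|-\frac{|G|}2\le\Big(1+\frac\varepsilon2\Big)\frac{p+q}2\le(\psi+\varepsilon)p\le K(p),$$
and $\|h[i]\|^2\ge\gamma^2\Gamma_{K(p)}$ on $G$.

If $q>\sqrt2p$, let $G$ consist of the blocks of $Q\setminus P$ that are not weak. Then
$$|U|-\frac{|G|}2\le p+\Big(1+\frac\varepsilon2\Big)\frac q2\le(\psi+\varepsilon)q\le K(q),$$
and $\|h[i]\|^2\ge\gamma^2\Gamma_{K(q)}$ on $G$.

In both cases $G\ne\emptyset$, and Lemma 1 gives
$$\|D(\bar x'-\bar x)\|^2\ge\gamma^2\log m. \tag{8}$$

**Step 3: heat flow.** Both densities solve $\partial_tf=\frac12\Delta f$. Direct differentiation gives an identity of de Bruijn type (compare [17]):
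$$\partial_t\sqrt{f_tf_t'}=\tfrac12\Delta\sqrt{f_tf_t'}+\tfrac18\sqrt{f_tf_t'}\,\|\nabla\log f_t-\nabla\log f_t'\|^2.$$
All terms have Gaussian decay. We may therefore integrate over $y$, and the Laplacian contributes zero.

Tweedie's formula [18] states that $\nabla\log f_t=(D\bar x-y)/t$, and likewise for $f_t'$. With (7), (8) and $t\le2$, it yields
$$\frac{dH}{dt}\ge\frac{\gamma^2\log m}{32}\,\big(H(t)-\beta\big).$$
Since $H(2)\le1$, we obtain $H(1)\le\beta+m^{-\gamma^2/32}\le m^{-a}$ for large $m$. The priors were arbitrary, so Fact 3 provides the duel. ∎

## Appendix D. Proof of Theorem 4

In this appendix $\sigma=1$, and constants may depend on $\kappa$. Put $\Lambda=\sqrt{d\log m}+\log m$.

**Step 1: the matrix.** Fix a large integer $k_1$. Take $k_2=\lfloor\sqrt2k_1\rfloor$ in case (a) and $k_2=\lfloor\varphi k_1\rfloor$ in case (b). The numbers $K_j=\lceil\kappa k_j\rceil$ then satisfy
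$$\begin{aligned}\text{(a)}\quad&2K_1<k_1+k_2,\qquad2K_2<2k_1+k_2;\\ \text{(b)}\quad&K_1<k_2,\qquad2K_1<2k_1+k_2,\qquad K_2<k_1+k_2.\end{aligned} \tag{9}$$
In case (a), choose any $\rho$ with $\rho/\Lambda\to\infty$. In case (b), put $\rho=(d/\log m)^{1/8}$.

Let $N=\lfloor m/d\rfloor+1$. Partition the blocks into $I_1,I_2,I_3$, with $|I_1|=k_1$ and $|I_2|=k_2$, and put $I_0=I_1\cup I_2$. Let $u\in\mathbb R^{I_0}$ equal $\rho^2$ on $I_1$ and $\rho^3$ on $I_2$. Define
$$A=(I+uu^T)^{-1/2}\oplus A',$$
where the rows of $A'$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{I_3}$. Let $D=A\otimes I$, with the identity of order $d$, padded with zero rows to $m$ rows.

The squared column norms of $A$ lie in $[1/2,1]$. Normalizing the columns makes the blocks of $D$ orthonormal and changes all block energies by at most a factor of two. We may therefore work with the unnormalized matrix. The informative data are $Y=AX+Z$, where $X$ has rows $x[i]^T$ and $Z$ has independent standard Gaussian entries.

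For $f=A^T\tilde f$, write
$$|f|=\|\tilde f\|,\qquad X_f=\sum_if_i\,x[i],\qquad Y_f=Y^T\tilde f.$$
Then $Y_f$ equals $X_f$ plus white noise of variance $|f|^2$. Every $f$ supported on $I_0$ has this form, with $|f|^2=\|f\|^2+(u^Tf)^2$. So does $f=e_j-e_r$ for distinct $j,r\in I_3$, with $|f|^2=2$. Here $e_j$ is a coordinate vector.

**Step 2: a detector.** Let $P,Q$ be supports. Suppose that $f$ vanishes on $Q$, that $g-f$ vanishes on $P$, and that $|g|\le|f|$. Define
$$W(f,g)=\langle Y_f,Y_g\rangle-d\langle\tilde f,\tilde g\rangle,\qquad E=C_1\big(\Lambda|f||g|+|f|^2\log m\big).$$
The detector *fires* if $2W(f,g)\ge\max\{E,W(g,g)\}$.

Fix any $C_0$. By Gaussian and Bernstein tail bounds, except with probability $m^{-C_0}$, the deviations of $W(f,g)$ from $\langle X_f,X_g\rangle$ and of $W(g,g)$ from $\|X_g\|^2$ are at most
$$C\Lambda|f||g|+C\sqrt{\log m}\,|f|\big(\|X_f\|+\|X_g\|\big)\le\frac{E+\|X_f\|^2+\|X_g\|^2}{20}.$$
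The last inequality holds for large $C_1$. On this event:

- If $S(x)=Q$, then $X_f=0$. With $s=E+\|X_g\|^2$, we have $2W(f,g)\le0.1s$ and $\max\{E,W(g,g)\}\ge0.47s$. The detector does not fire.
- If $S(x)=P$ and $\|X_f\|^2\ge E$, then $X_g=X_f$. We have $2W(f,g)\ge1.7\|X_f\|^2$ and $W(g,g)\le1.15\|X_f\|^2$. The detector fires.

Every detector below has $E\le C\Lambda|f||g|$. This is clear when $f=g$. We use $f\ne g$ only in case (b), with $|g|\ge1$ and $|f|\log m\le2\rho^3\log m\le2\Lambda$.

**Step 3: the informed thresholds.** We claim
$$\begin{aligned}\text{(a)}\quad&\Gamma^*_{K_1}\le C\rho^2\Lambda,\qquad\Gamma^*_{K_2}\le C\rho^4\Lambda;\\ \text{(b)}\quad&\Gamma^*_{K_1}\le C\rho\Lambda,\qquad\ \ \Gamma^*_{K_2}\le C\rho^3\Lambda.\end{aligned} \tag{10}$$
Let $K\in\{K_1,K_2\}$. There are at most $(N+1)^K$ supports of size at most $K$. It suffices to test each pair with error probability $2m^{-C_0}$, for large $C_0$, and to return the support that wins all its tests.

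For each pair we choose which member is called $P$, and declare $P$ exactly when a listed detector fires. Except in the last item, $X_f=x[j]$ under $P$, so $x_{\min}^2\ge E$ suffices.

*The supports differ on $I_3$.* Take $j\in I_3\cap(P\setminus Q)$ and $r\in I_3\setminus(P\cup Q)$, which exists because $N\to\infty$. Use $f=g=e_j-e_r$, with $E\le C\Lambda$.

For all remaining pairs, replace $P,Q$ by their intersections with $I_0$.

*Some $r\in I_0$ lies outside $P\cup Q$.* Take $j\in P\setminus Q$ and $f=e_j-(u_j/u_r)e_r$, so that $|f|^2\le2\rho^2$. The choice $g=f$ gives $E\le C\rho^2\Lambda$.

This suffices except in case (b) with $K=K_1$. There, (9) provides $i\in I_2\setminus P$. We use $g=e_j-(u_j/u_i)e_i$, which has $|g|\le\min\{|f|,\sqrt2\}$ and gives $E\le C\rho\Lambda$.

*The union $P\cup Q$ equals $I_0$.* Now $|P\cap Q|\le2K-k_1-k_2$. By (9), this cannot occur in case (a) with $K=K_1$. Three possibilities remain.

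- Case (a), $K=K_2$. Since $|P\cap Q|<k_1$, we may take $j\in I_1\cap(P\setminus Q)$. Use $f=g=e_j$, with $E\le C\rho^4\Lambda$.
- Case (b), $K=K_2$. Neither support is all of $I_0$, so we may take $j\in P\setminus Q$ and $i\in Q\setminus P$ with $u_j\le u_i$. Use $f=e_j$ and $g=e_j-(u_j/u_i)e_i$, with $E\le C\rho^3\Lambda$.
- Case (b), $K=K_1$. By (9), we may take $r\in I_1\cap(P\setminus Q)$, $j\in I_2\setminus Q$ and $i\in I_2\setminus P$. Use two detectors. The first has $f=g=e_r-e_j/\rho$ and threshold $E_1\le C\Lambda$. The second has $f=e_j$, $g=e_j-e_i$ and threshold $E_2\le C\rho^3\Lambda$. If neither signal reaches its threshold under $P$, then $\|x[r]\|\le\sqrt{E_1}+\sqrt{E_2}/\rho\le C\sqrt{\rho\Lambda}$. A large constant in (10) excludes this.

This proves (10).

**Step 4: two sparsities that cannot be told apart.** Let $u^{(1)}$ and $u^{(2)}$ be the restrictions of $u$ to $I_1$ and $I_2$, extended by zero. Put $\alpha_j=Au^{(j)}$. Then
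$$\|\alpha_1\|\le\sqrt{k_1}\,\rho^2,\qquad\|\alpha_1+\alpha_2\|^2=u^T(I+uu^T)^{-1}u<1. \tag{11}$$
For nonzero $\theta\in\mathbb R^d$, the spectra $X^{(1)}=-u^{(1)}\theta^T$ and $X^{(2)}=u^{(2)}\theta^T$ have supports $I_1$ and $I_2$.

*Case (a).* Fix $\theta$ with $\|\theta\|^2=1/\rho$. The block energies are $\rho^3$ and $\rho^5$, which exceed the respective bounds in (10) by the factor $F_m=c\rho/\Lambda$. By (11), the two laws of $Y$ have $\mathrm{KL}\le1/(2\rho)$. Fact 2 gives error probability at least $1/2-o(1)$ at one of the spectra.

*Case (b).* Draw the entries of $\theta$ independently from $\mathcal N(0,\tau^2)$, where $\tau^2=\rho^{-5/2}\sqrt{(\log m)/d}$. Under hypothesis $j$, the $d$ columns of $Y$ are independent and centered Gaussian with covariance $\Sigma_j=I+\tau^2\alpha_j\alpha_j^T$. By (11),
$$\|\Sigma_1-\Sigma_2\|_F\le\tau^2(1+2\|\alpha_1\|)\le C\tau^2\rho^2.$$
Bounding the divergence by its symmetrization and using $\Sigma_j\succeq I$, we get
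$$\mathrm{KL}\le\frac d2\operatorname{tr}\big[(\Sigma_1-\Sigma_2)(\Sigma_2^{-1}-\Sigma_1^{-1})\big]\le\frac d2\|\Sigma_1-\Sigma_2\|_F^2\le\frac{C\log m}\rho.$$
By Fact 2, every rule has average error probability at least $\frac14m^{-C/\rho}=m^{-o(1)}$ under one of the two priors.

Except with probability $e^{-d/16}$, which is smaller than every fixed power of $1/m$, we have $\|\theta\|^2\ge\tau^2d/2$. The block energies are then at least $c\rho^{3/2}\Lambda$ and $c\rho^{7/2}\Lambda$. They exceed the respective bounds in (10) by the factor $F_m=c\sqrt\rho$. Hence one such spectrum has error probability at least $m^{-o(1)}$.

Finally, if $d/\log^9m\to\infty$, then $\mathrm{KL}\to0$, and Fact 2 gives error probability at least $1/2-o(1)$. ∎
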